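# Limits of discrete local minimizers in the optimal control of a planar variational inequality of the second kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region method of Christof, De los Reyes and Meyer finds C-stationary points of a discretized control problem for a variational inequality of the second kind. We ask what remains of this guarantee under mesh refinement, for the five-point Laplacian on the unit square and a tracking functional. Where the state changes sign transversally, C-stationarity of the continuous problem prescribes the value of a multiplier. We show that the discretization retains only its sign. Assume a smooth compact zero curve, a Lipschitz multiplier density and a positivity condition near the boundary. Then the sign condition is necessary, and its strict form is sufficient, for a control to be a limit of strict discrete local minimizers. A second result needs no global assumption on the zero set. Let the desired control be Lipschitz, and let the state of a strict local minimizer have a transversal zero at which the adjoint state does not vanish. Then, for all small mesh sizes $h$, every fixed neighborhood of this minimizer contains at least $2^{ch^{-1/8}}$ strict discrete local minimizers. All of them keep a fixed distance from the C-stationary points of the continuous problem.

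**Key words.** Variational inequalities of the second kind, stationarity conditions, finite differences, spurious local minimizers, trust-region methods.

## 1. Introduction

Control problems for variational inequalities are often solved by applying a nonsmooth method to a discretization. For inequalities of the second kind, Christof, De los Reyes and Meyer [4] determined the Bouligand subdifferential of the discrete solution map. They used it to build a trust-region method whose accumulation points are C-stationary, meaning that zero lies in the Clarke subdifferential of the reduced objective. Their main experiment uses the five-point discretization of $-\Delta y+\operatorname{Sgn}(y)\ni u$ on the unit square.

Their theorem concerns a fixed grid. It would be desirable to know that the computed controls approach C-stationary points of the continuous problem as the grid is refined, at least if the method is improved so as to reach a stronger kind of stationarity.

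The available analysis does not decide this. Meyer and Weymuth [9] bound the error of suitable discrete solutions near a given local minimizer, which leaves the other discrete solutions uncontrolled. De los Reyes [6] obtained a weak optimality system by regularization. The stronger system of [7] is derived under assumptions that exclude a direct change of sign of the state. At such a change of sign, the derivative of the solution map contains a surface term, see Christof and Meyer [5].

The closest negative results concern ordinary differential equations with discontinuous right-hand sides. Stewart and Anitescu [11] showed that discrete gradients then have errors independent of the step size. For the resulting spurious solutions, see [10] and the references there. Pinning of interfaces by a lattice is also known in other variational problems [1, 8].

We prove two results for the problem of [4]. Let $\Gamma$ be a transversal zero curve of the state $y$, let $p$ be the adjoint state, and let $m$ be the density of the multiplier on $\Gamma$. C-stationarity forces $m=2p/|\nabla y|$. Under the regularity and boundary conditions of Assumption 4.2, Theorem 4.4 shows that

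$$mp>0\text{ on }\Gamma\quad\Longrightarrow\quad u\text{ is a limit of strict discrete local minimizers}\quad\Longrightarrow\quad mp\ge0\text{ on }\Gamma .$$

Within this class, a weak system of the type in [6] thus describes the limits exactly, up to strictness of one inequality.

Theorem 5.4 shows that the loss of stationarity requires no special construction. If the desired control is Lipschitz, it occurs near *every* strict local minimizer whose state has a transversal zero with $p\neq0$. It occurs on every sufficiently fine grid, whatever the direction of the zero curve. Hence even an algorithm that returns strict local minimizers cannot, by that property alone, guarantee stationarity in the limit.

Both proofs add a linear function of the slack variable to the objective. This tilt changes the stationary points of the continuous problem. On the grid it is invisible, provided that it does not change the sign of the adjoint state at any active node. The main difficulty is to verify this at every single node, which requires a mesh-independent Hölder estimate.

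Section 2 introduces the tilted problems, and Section 3 studies their convergence. Sections 4 and 5 contain the two main results, examples, and a consequence for the algorithm of [4].

### 1.1. Notation

Let $\Omega=(0,1)^2$. We write $\|\cdot\|$, $(\cdot,\cdot)$ and $B_\varrho(u)$ for the norm, scalar product and closed balls of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}$ and $H_0^1$. Further, $K_r(x)=x+[-r,r]^2$, $\operatorname{Sgn}$ is the subdifferential of $|\cdot|$, and $\mathcal H^1$ is arc length. The generic constant $C$ never depends on $h$.

## 2. The Control Problem and Its Discretization

Let $\alpha>0$ and $y_d,u_d\in L^\infty(\Omega)$. We consider

$$\min_{u\in L^2(\Omega)} f(u):=J(S(u),u),\qquad J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u-u_d\|^2. \tag{P}$$

The state $y=S(u)\in H_0^1(\Omega)$ and the slack variable $q=Q(u)$ solve

$$-\Delta y+q=u,\qquad q\in\operatorname{Sgn}(y)\ \text{ a.e.}$$

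A weight in front of $\operatorname{Sgn}$ can be removed by scaling the data. We use the known estimates

$$\|S(u)-S(u')\|_{H_0^1}\le C\|u-u'\|_{H^{-1}},\quad \|S(u)-S(u')\|_\infty\le C\|u-u'\|,\quad \|Q(u)-Q(u')\|_{L^1}\le\|u-u'\|_{L^1}, \tag{2.1}$$

see [7, Lemmas 3.1 and 3.9] and [3]. In particular, $Q:L^2\to L^2$ and $S:L^2\to H^2$ are continuous. If $u$ is bounded, elliptic regularity on the square gives $y\in W^{2,4}(\Omega)\subset C^1(\bar\Omega)$.

With a control $u$ we associate the *adjoint state* and the *multiplier*

$$p=\alpha(u_d-u),\qquad \mu=y-y_d+\Delta p .$$

Bars and indices on $u$ carry over to $y,q,p,\mu$. For $\lambda\in W_0^{1,4}(\Omega)\subset C^{1/2}(\bar\Omega)$, the *tilted objective* is

$$F^\lambda(u)=f(u)+(\lambda,Q(u)).$$

### 2.1. A Consequence of C-Stationarity

C-stationarity refers to Clarke's subdifferential in $L^2(\Omega)$. The following condition is obtained by inner variations and needs no assumption on the zero set of $y$.

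**Proposition 2.1.** *If $0\in\partial F^\lambda(u)$, then $p\in H_0^1(\Omega)$ and*

$$\langle\mu,V\cdot\nabla y\rangle+\int_\Omega q\operatorname{div}\big((p-\lambda)V\big)=0\qquad\forall\,V\in C_c^\infty(\Omega;\mathbb R^2). \tag{2.2}$$

*Proof.* Let $G=F^\lambda-\frac\alpha2\|\cdot-u_d\|^2$. By (2.1) and $Q(u)=u+\Delta S(u)$, the function $G$ is locally Lipschitz in the $H^{-1}$-norm. Stationarity gives

$$(p,v)\le G^\circ(u;v)\le C\|v\|_{H^{-1}}\qquad\forall\,v\in L^2,$$

and hence $p\in H_0^1$.

Put $z=V\cdot\nabla y$ and $v^*=-\Delta z+V\cdot\nabla q\in H^{-1}$. Let $u_n\to u$ in $L^2$ and $t_n\searrow0$. For large $n$, the map $\Phi_n=\mathrm{id}+t_nV$ is a diffeomorphism of $\Omega$. Therefore $y_n\circ\Phi_n$ and $q_n\circ\Phi_n$ are the state and slack variable of

$$\tilde u_n=-\Delta(y_n\circ\Phi_n)+q_n\circ\Phi_n .$$

The operators $\phi\mapsto(\phi\circ\Phi_n-\phi)/t_n$ are uniformly bounded from $H^2$ to $H^1$ and, by a change of variables, from $L^2$ to $H^{-1}$. By density of smooth functions they converge strongly to $V\cdot\nabla$. Since $y_n\to y$ in $H^2$ and $q_n\to q$ in $L^2$, we obtain

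$$\frac{\tilde u_n-u_n}{t_n}\to v^*\ \text{ in }H^{-1},\qquad \frac{G(\tilde u_n)-G(u_n)}{t_n}\to a:=(y-y_d,z)+\langle V\cdot\nabla q,\lambda\rangle .$$

Thus $(p,v)\le G^\circ(u;v)\le a+C\|v-v^*\|_{H^{-1}}$ for all $v\in L^2$. Letting $v\to v^*$ gives $\langle v^*,p\rangle\le a$. Replacing $V$ by $-V$ gives equality, which is (2.2). ∎

### 2.2. Discrete Local Minimizers

Let $1/h\in\mathbb N$, and let $X_h$ be the space of functions on $h\mathbb Z^2\cap\bar\Omega$ that vanish at the boundary nodes. We regard $v\in X_h$ as the element of $L^2(\Omega)$ with value $v_i$ on $K_{h/2}(x_i)\cap\Omega$. Let $R_h$ be the orthogonal projection onto $X_h$, let $D_1,D_2$ be the forward difference quotients, and let $A_h$ be the five-point discretization of $-\Delta$.

We write $\hat v$ for the piecewise linear interpolant on the standard triangulation, so that $(A_hv,v')=\int\nabla\hat v\cdot\nabla\hat v'$. Cutoff and test functions enter discrete formulas through their nodal values. The nodal values $\lambda_h$ of a tilt satisfy $\|\nabla\hat\lambda_h\|_{L^4}\le C\|\nabla\lambda\|_{L^4}$.

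A pair $(y,q)\in X_h^2$ is *admissible* if $q_i\in\operatorname{Sgn}(y_i)$ for all $i$. The map $(y,q)\mapsto u=A_hy+q$ is a homeomorphism from the admissible pairs onto $X_h$ [4, Proposition 4.1]. We set

$$f_h(u)=J(y,u),\qquad F_h^\lambda(u)=f_h(u)+(\lambda_h,q).$$

For $u_d=0$, minimizing $f_h$ is the problem class of [4, Experiment 2]. The following standard lemma is proved in the appendix.

**Lemma 2.2.** *Let $h_k\to0$, $u_k\in X_{h_k}$ and $u_k\rightharpoonup u$ in $L^2$. Then $y_k\to y$ uniformly and $q_k\rightharpoonup q$. If $(u_k)$ is bounded in $L^\infty$, then $D_jy_k\to\partial_jy$ locally uniformly in $\Omega$. Moreover, for $v\in X_h$, the maximum norm of $v$ and the $L^2$-norms of its second difference quotients are at most $C\|A_hv\|$.*

For $u\in X_h$ we define

$$e=y-R_hy_d,\qquad p=\alpha(R_hu_d-u),\qquad \mu=e-A_hp,\qquad w=p-\lambda_h .$$

For any other $u'\in X_h$, expanding the squares gives

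$$F_h^\lambda(u')-F_h^\lambda(u)=(\mu,y'-y)-(w,q'-q)+\tfrac12\|y'-y\|^2+\tfrac\alpha2\|u'-u\|^2. \tag{2.3}$$

**Lemma 2.3.** *A control $u\in X_h$ is a local minimizer of $F_h^\lambda$ if and only if, at all interior nodes,*

$$y_i\ne0\Rightarrow\mu_i=0,\qquad |q_i|<1\Rightarrow w_i=0,\qquad y_i=0,\ |q_i|=1\Rightarrow q_i\mu_i\ge0,\ q_iw_i\ge0. \tag{2.4}$$

*Every local minimizer is strict and satisfies $w_i\mu_i\ge0$. If, in addition, $\operatorname{sgn}p_i=\operatorname{sgn}w_i$ wherever $y_i=0$, then it is a strict local minimizer of $f_h$.*

*Proof.* Near $(y_i,q_i)$, the graph of $\operatorname{Sgn}$ consists of two segments parallel to the axes. Condition (2.4) says that $\mu_i(y_i'-y_i)-w_i(q_i'-q_i)\ge0$ on both. The nodes can be varied independently, so (2.3) yields the equivalence and strictness. Finally, (2.4) involves $w$ only through its sign at nodes with $y_i=0$. ∎

**Lemma 2.4.** *With an absolute constant $C$, every local minimizer of $F_h^\lambda$ satisfies*

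$$\|\nabla\hat p\|+\max_{x_i\in\Omega}\frac{|p_i|}{\operatorname{dist}(x_i,\partial\Omega)^{1/2}}\le C\big(\|e\|_\infty+\|\nabla\lambda\|_{L^4}\big).$$

*Proof.* The first bound follows from $(A_hp,p-\lambda_h)=(e-\mu,w)\le(e,w)$.

For the second, let $b=C_1s^{1/2}$, where $s$ is the distance from one side of $\Omega$. Choose $C_1>4\|e\|_\infty$ such that $b\ge|\lambda|$. The five-point operator applied to $b$ is at least $C_1/4$. At a positive maximum of $p-b$ we would have $w_i>0$, hence $\mu_i\ge0$, and so $(A_hp)_i\le e_i<C_1/4$. This is impossible at a maximum. The same argument applies to $-p$ and to the other sides. ∎

## 3. Convergence Analysis of the Tilted Problems

Lemma 2.3 requires the sign of $p$ at individual nodes. An $H^1$-bound does not provide this, because the capacity of a node tends to zero with $h$. We therefore use minimality in a ball of fixed radius, together with the hole-filling technique of Widman [12].

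**Lemma 3.1.** *Let $u$ minimize $F_h^\lambda$ on $X_h\cap B_\varrho(u)$, and let $\|u\|+\|\nabla\lambda\|_{L^4}\le\Lambda$. Suppose that one of $\pm D_1y,\pm D_2y$ is at least $\kappa>0$ on $K_R(x_0)\subset\Omega$. Then, for $h\le h_0$,*

$$|p(x)-p(x')|\le C|x-x'|^\gamma\qquad\text{for all nodes }x,x'\in K_{R/2}(x_0).$$

*The constants $C,\gamma,h_0>0$ depend only on $\varrho,\Lambda,\kappa,R$ and the data.*

*Proof.* We treat the case $D_1y\ge\kappa$. By Lemmas 2.2 and 2.4, the quantities $\|e\|_\infty$, $\|w\|_\infty$ and $\|\nabla\hat w\|$ are bounded.

Fix a node $x\in K_{R/2}(x_0)$. All radii below have the form $r=2^jh$ with $j\ge0$. For $h^{1/3}\le r\le R/4$, let $\varphi=\eta((\cdot-x)/r)$. Here $\eta\in C_c^\infty((-2,2)^2;[0,1])$ equals one on $[-1,1]^2$.

*Step 1: a bound on the multiplier.* Put $y'=y\pm h\varphi$. To obtain an admissible pair, we need to change $q$ only at nodes with $\varphi_i\ne0$ and $|y_i|\le h$. There are at most $1+2/\kappa$ of these in each row, and at most $Cr/h$ in total. Hence

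$$\|q'-q\|_{L^1}+\|q'-q\|^2\le Crh,\qquad \|u'-u\|^2\le C(h^2r^{-2}+rh)\le Crh .$$

For small $h$ we have $u'\in B_\varrho(u)$. Using (2.3) with both signs and dividing by $h$ gives

$$|(\mu,\varphi)|\le Cr. \tag{3.1}$$

*Step 2: decay of the energy.* Let $E(r)=\int_{K_r(x)}|\nabla\hat w|^2$. Let $k$ be the mean of $\hat w$ on $\mathcal R=K_{2r}(x)\setminus K_r(x)$, and put $v=\varphi(w-k)$. From $w_i\mu_i\ge0$ and (3.1),

$$\int\nabla\hat p\cdot\nabla\hat v=(e,v)-(\mu,\varphi w)+k(\mu,\varphi)\le Cr .$$

On $K_r(x)$ we have $\nabla\hat v=\nabla\hat w$. On $\mathcal R$, the discrete product rule and Poincaré's inequality give

$$\|\nabla\hat v\|_{L^2(\mathcal R)}\le C\big(\|\nabla\hat w\|_{L^2(\mathcal R)}+r^{-1}\|\hat w-k\|_{L^2(\mathcal R)}\big)\le C\|\nabla\hat w\|_{L^2(\mathcal R)}.$$

Also $\hat p=\hat w+\hat\lambda_h$, and Hölder's inequality gives $\int_{K_{2r}(x)}|\nabla\hat\lambda_h|^2\le Cr$. By Young's inequality,

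$$E(r)\le C_0\big(E(2r)-E(r)\big)+Cr .$$

Thus $E(r)\le\vartheta E(2r)+Cr$ with $\vartheta=C_0/(1+C_0)<1$. Choose $\gamma\in(0,1/6)$ with $\vartheta2^{6\gamma}<1$. Downward induction on $r$ yields $E(r)\le Cr^{6\gamma}$ for $h^{1/3}\le r\le R/4$.

*Step 3: the remaining scales.* For $h\le r<h^{1/3}$, monotonicity of $E$ gives $E(r)\le Ch^{2\gamma}\le Cr^{2\gamma}$. So $E(r)\le Cr^{2\gamma}$ holds down to $r=h$.

By Poincaré's inequality, the means of $\hat w$ on $K_r(x)$ and $K_{2r}(x)$ differ by at most $CE(2r)^{1/2}$. The value $w(x)$ differs from the mean on $K_h(x)$ by at most $CE(h)^{1/2}$. Summation shows that $w(x)$ is within $Cr^\gamma$ of the mean on $K_r(x)$.

For nearby nodes $x,x'$, take $r$ comparable to $|x-x'|$ with $K_r(x')\subset K_{2r}(x)$, and compare the means on these two squares. This gives the Hölder estimate for $w$. Since $\lambda\in C^{1/2}$, it also holds for $p$. ∎

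**Proposition 3.2.** *Let $B\subset L^2(\Omega)$ be a closed ball and let $h_k\to0$. Let $(\lambda_k)$ be bounded in $W_0^{1,4}$ and converge uniformly to $\lambda$. Let $u_k$ minimize $F_{h_k}^{\lambda_k}$ on $X_{h_k}\cap B$. Then a subsequence converges in $L^2$ to a minimizer $u$ of $F^\lambda$ on $B$.*

*If $u\in\operatorname{int}B$, this subsequence is bounded in $L^\infty$, and $p\in H_0^1$. Moreover, $p$ is continuous on $\{x\in\Omega:\nabla y(x)\ne0\}$, and $p_k\to p$ locally uniformly on this set.*

*Proof.* Pass to a weak limit $u\in B$. By Lemma 2.2, all terms of the objective except the Tikhonov term converge, and that term is weakly lower semicontinuous. Comparison with $R_{h_k}v$ gives

$$F^\lambda(u)\le\liminf F_{h_k}^{\lambda_k}(u_k)\le\limsup F_{h_k}^{\lambda_k}(u_k)\le F^\lambda(v)$$

for $v\in\operatorname{int}B$, and by continuity for all $v\in B$. Taking $v=u$ shows that the Tikhonov terms converge. Hence $u_k\to u$ strongly.

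If $u\in\operatorname{int}B$, then $B_\varrho(u_k)\subset B$ for some $\varrho>0$ and all large $k$. Lemma 2.4 gives the asserted bounds. By Lemma 2.2, the hypotheses of Lemma 3.1 hold uniformly in $k$ near each point with $\nabla y\ne0$. The Arzelà–Ascoli theorem completes the proof. ∎

## 4. Characterization of the Limits

We begin with the necessary condition. It has the form of the system in [6] and follows by the usual lower semicontinuity argument.

**Proposition 4.1.** *Let $h_k\to0$, and let local minimizers $u_k$ of $f_{h_k}$ converge to $u$ in $L^2$. Then $p\in H_0^1$, $\mu=0$ on $\{y\ne0\}$, and $\langle\mu,\phi p\rangle\ge0$ for all nonnegative $\phi\in C_c^\infty(\Omega)$.*

*Proof.* By Lemma 2.4, $\hat p_k\rightharpoonup p$ in $H_0^1$. By Lemma 2.2 and (2.4), $\mu_k$ eventually vanishes on each compact subset of $\{y\ne0\}$. So $\mu$ vanishes there.

The interpolation error of $\phi\hat p_k$ in $H^1$ is at most $Ch_k\|\hat p_k\|_{H^1}$. Therefore

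$$0\le(\mu_k,\phi p_k)=(e_k,\phi p_k)-\int\phi|\nabla\hat p_k|^2-\int\hat p_k\nabla\hat p_k\cdot\nabla\phi+O(h_k).$$

The first and third terms converge, and $\int\phi|\nabla\hat p_k|^2$ is weakly lower semicontinuous. ∎

We prove the converse in the following class.

**Assumption 4.2 (Regular zero curve).** The control $\bar u$ is bounded, $\bar p\in H_0^1(\Omega)$, and the following hold.

1. The set $\Gamma=\{x\in\Omega:\bar y(x)=0\}$ is a finite union of disjoint simple closed $C^2$-curves, and $\nabla\bar y\ne0$ on $\Gamma$.
2. We have $\bar\mu=m\,\mathcal H^1|_\Gamma$ with a Lipschitz function $m$.
3. Near $\partial\Omega$, we have $\bar y>0$ in $\Omega$ and $u_d\ge1+c_1$ for some $c_1>0$.

Let $n=\nabla\bar y/|\nabla\bar y|$ on $\Gamma$. For compactly supported $H^1$-fields $W$, the divergence theorem gives

$$-\int_\Omega\bar q\operatorname{div}W=2\int_\Gamma W\cdot n. \tag{4.1}$$

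Since $\bar\mu\in W^{-1,4}$, elliptic regularity gives $\bar p\in W_0^{1,4}$. The next lemma turns every such control into the unique global minimizer of a tilted problem.

**Lemma 4.3.** *Under Assumption 4.2 there is a $\lambda\in W_0^{1,4}(\Omega)$ with $\bar p-\lambda=\frac12m|\nabla\bar y|$ on $\Gamma$ and*

$$F^\lambda(u)\ge F^\lambda(\bar u)+\tfrac\alpha4\|u-\bar u\|^2\qquad\forall\,u\in L^2(\Omega).$$

*Proof.* Let $U$ be an open neighborhood of $\Gamma$ with compact closure in $\Omega\cap\{\nabla\bar y\ne0\}$. Choose a Lipschitz field $V$ with compact support in $U$ and $V=\frac12mn$ on $\Gamma$. Set

$$\lambda=\bar p-V\cdot\nabla\bar y-L\bar y,$$

where $L>0$ will be fixed at the end. The constants below do not depend on $L$ or $u$. Write $\delta y=y-\bar y$, and similarly $\delta q$ and $\delta u$. Put

$$\epsilon=\|\delta u\|,\qquad \Theta=-(\bar y,\delta q)=\int|\bar y||\delta q|.$$

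Since $q\operatorname{div}(yV)=\operatorname{div}(|y|V)$, this function has integral zero. The same holds for $(\bar y,\bar q)$. Together with (4.1), this gives

$$\langle\bar\mu,\delta y\rangle=-\int\bar q\operatorname{div}(\delta y\,V)=\int\delta q\operatorname{div}(yV).$$

The continuous version of (2.3) therefore yields

$$F^\lambda(u)-F^\lambda(\bar u)\ge\tfrac\alpha2\epsilon^2+L\Theta+\int\delta q\,(\bar y+\delta y)\operatorname{div}V+\int\delta q\,V\cdot\nabla\delta y. \tag{4.2}$$

The set $U\cap\{|\bar y|\le t\}$ has measure at most $Ct$. Hence $\|\delta q\|_{L^1(U)}\le Ct+\Theta/t$ for all $t>0$, and so

$$\|\delta q\|_{L^1(U)}\le C\Theta^{1/2}.$$

By (2.1), the first integral in (4.2) is thus at most $C(\Theta+\epsilon\Theta^{1/2})$ in modulus.

For the second integral, let $\zeta\in C_c^\infty(U)$ equal one near $\operatorname{supp}V$. Split $\zeta\delta y=a+b$, where $b\in H^2\cap H_0^1$ solves $\Delta b=\zeta\delta q$. Then

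$$-\Delta a=\zeta\delta u-2\nabla\zeta\cdot\nabla\delta y-\delta y\,\Delta\zeta ,$$

so that $\|a\|_{H^2}\le C\epsilon$. It follows that $\|b\|_\infty\le C\epsilon$ and

$$\|\nabla b\|^2=-\int\zeta\,\delta q\,b\le C\epsilon\Theta^{1/2}.$$

The second integral in (4.2) equals $\int\Delta b\,V\cdot\nabla(a+b)$. Integration by parts gives $|\int\Delta b\,V\cdot\nabla a|\le C\epsilon\|\nabla b\|$. Rellich's identity gives

$$\Big|\int\Delta b\,V\cdot\nabla b\Big|=\Big|\int\tfrac12|\nabla b|^2\operatorname{div}V-\nabla b^\top DV\,\nabla b\Big|\le C\|\nabla b\|^2 .$$

Both integrals together are therefore bounded in modulus by $C(\Theta+\epsilon\Theta^{1/2}+\epsilon^{3/2}\Theta^{1/4})$. By Young's inequality, this is at most $\frac\alpha4\epsilon^2+L\Theta$ for large $L$. ∎

**Theorem 4.4.** *Let Assumption 4.2 hold.*

1. *If $\bar u$ is C-stationary for (P), then $m=2\bar p/|\nabla\bar y|$ on $\Gamma$.*
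2. *If $\bar u$ is the $L^2$-limit of local minimizers of $f_{h_k}$ with $h_k\to0$, then $m\bar p\ge0$ on $\Gamma$.*
3. *If $m\bar p>0$ on $\Gamma$, then for all small $h$ there are strict local minimizers $u_h$ of $f_h$ with $u_h\to\bar u$ in $L^2$.*

*Proof.* The first assertion follows from (2.2) with $\lambda=0$ and (4.1). The second follows from Proposition 4.1.

For the third, take $\lambda$ from Lemma 4.3, and let $u_h$ minimize $F_h^\lambda$ on $X_h\cap B_1(\bar u)$. Since $\bar u$ is the only minimizer of $F^\lambda$, the conclusions of Proposition 3.2 hold for the whole family $(u_h)$. It remains to check the sign condition of Lemma 2.3 for small $h$.

On $\Gamma$, the continuous functions $\bar p$ and $\bar p-\lambda$ have the same strict sign. By uniform convergence, $p_iw_i>0$ in a fixed neighborhood of $\Gamma$. On compact subsets of $\Omega\setminus\Gamma$, Lemma 2.2 shows that $y_i$ eventually has the strict sign of $\bar y$.

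Finally, consider a thin boundary layer of fixed width. There, Lemma 2.4 and Assumption 4.2(3) give $u_i=(R_hu_d)_i-p_i/\alpha>1$, and so $(A_hy)_i>0$. The state vanishes on $\partial\Omega$ and is positive on the inner rim of the layer. By the discrete minimum principle, it is positive at all interior nodes of the layer.

Thus $p_iw_i>0$ at every interior node with $y_i=0$, and Lemma 2.3 applies. ∎

**Remark 4.5.** The hypotheses are easy to realize. Let $-\Delta y_*=1$ with $y_*\in H_0^1$, and put $\bar y=\eta y_*$. Here $\eta$ is smooth, equals one near $\partial\Omega$, and vanishes exactly on a circle $\Gamma$, with $\nabla\eta\ne0$ there. For a constant $M$, set

$$\bar u=-\Delta\bar y+\operatorname{sgn}\bar y,\quad \bar p=(-\Delta)^{-1}(M-\mathcal H^1|_\Gamma),\quad y_d=\bar y-M,\quad u_d=\bar u+\bar p/\alpha .$$

Assumption 4.2 holds with $m=1$. For large $M$ we have $2\bar p>|\nabla\bar y|$ on $\Gamma$. Then $\bar u$ is a limit of strict discrete local minimizers and is not C-stationary.

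## 5. Spurious Minimizers Near a Change of Sign

We now drop all global assumptions on the zero set, which may in particular have positive measure. Let $\bar u$ be a strict local minimizer of (P). Proposition 3.2 with $\lambda_k=0$ shows that $\bar y\in C^1(\bar\Omega)$ and that $\bar p$ is continuous where $\nabla\bar y\ne0$. The following condition is therefore meaningful.

**Assumption 5.1 (One transversal zero).** The function $u_d$ is Lipschitz, $\bar u$ is a strict local minimizer of (P), and there is an $x_0\in\Omega$ with

$$\bar y(x_0)=0,\qquad\nabla\bar y(x_0)\ne0,\qquad\bar p(x_0)\ne0 .$$

After applying a symmetry of the square, we may assume that $\partial_1\bar y(x_0)=2\kappa>0$. We fix:

- a ball $B=B_{2\varrho}(\bar u)$ on which $\bar u$ is the only minimizer of $f$;
- a square $K=K_R(x_0)\subset\Omega$ on which $\kappa<\partial_1\bar y<3\kappa$ and $\bar p\ne0$;
- a closed axis-parallel rectangle $D\subset\operatorname{int}K$ and a $c_0>0$, with $\bar y\le-2c_0$ on the left side of $D$ and $\bar y\ge2c_0$ on the right side;
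- a function $\chi\in C_c^\infty(\operatorname{int}K;[0,1])$ that equals one near $D$.

**Lemma 5.2.** *For each $\varepsilon\in(0,\varrho]$ there are $\tau,h_0>0$ with the following property. Let $\operatorname{supp}\lambda\subset K$, $\|\nabla\lambda\|_\infty\le\tau$ and $h\le h_0$. Then every minimizer $u$ of $F_h^\lambda$ on $X_h\cap B$ satisfies*

$$\|u-\bar u\|\le\varepsilon,\qquad \|y-\bar y\|_\infty\le c_0,\qquad \kappa\le D_1y\le3\kappa\ \text{ and }\ |p|>\|\lambda\|_\infty\ \text{ on }K, \tag{5.1}$$

*and is a strict local minimizer of $f_h$.*

*Proof.* Suppose that (5.1) fails along a sequence with $h_k\to0$ and $\|\nabla\lambda_k\|_\infty\to0$. By Proposition 3.2 and Lemma 2.2, a subsequence satisfies $u_k\to\bar u$ in $L^2$ and $y_k\to\bar y$ uniformly. It also satisfies $D_1y_k\to\partial_1\bar y$ and $p_k\to\bar p$ uniformly on $K$. This is a contradiction.

By (5.1), $p$ and $w$ have the same sign on $K$. Outside $K$ they coincide. Lemma 2.3 gives the last assertion. ∎

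We next construct many different tilts. Let $r=Mh^{1/8}$, where $M\ge1$ is fixed below. In the projection of $D$ onto the $x_2$-axis, choose a maximal number $N$ of disjoint open intervals $I_1,\dots,I_N$ of length $4r$. Put $\theta_j(t)=\operatorname{dist}(t,\mathbb R\setminus I_j)$ and

$$\lambda^\sigma(x)=\tau_1\chi(x)\Big(1+\sum_{j=1}^N\sigma_j\theta_j(x_2)\Big),\qquad\sigma\in\{0,1\}^N,\qquad \tau_1=\frac{\tau}{1+2\|\nabla\chi\|_\infty}.$$

Lemma 5.2 applies to all these functions.

**Lemma 5.3.** *If $M$ is large and $h$ is then small enough, no control minimizes two of the functionals $F_h^{\lambda^\sigma}$ on $X_h\cap B$.*

*Proof.* Suppose that $u$ is a minimizer for $\lambda=\lambda^\sigma$ and for $\lambda'=\lambda^{\sigma'}$, where $\sigma_j=1$ and $\sigma_j'=0$. We shift the zero curve by one mesh width inside the strip $x_2\in I_j$. The constants $C$ below do not depend on $M$.

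*Step 1: the shifted controls.* Let $\ell=h^{1/4}$. Choose a smooth function $\zeta:\mathbb R\to[0,1]$ supported in the middle half of $I_j$. We require $|\zeta'|\le C/\ell$, $|\zeta''|\le C/\ell^2$, and $\zeta=1$ on this middle half except within distance $\ell$ of its ends. Put

$$\varphi=\chi\,\zeta(x_2),\qquad d^\pm v=v(\cdot\pm(h,0))-v,\qquad d^2=d^++d^-,\qquad y^\pm=y+\varphi\,d^\pm y .$$

We have $q+\varphi d^\pm q\in\operatorname{Sgn}(y^\pm)$ at each node where $\varphi\in\{0,1\}$, and at each node where $y$ and its shift have the same strict sign. By (5.1), at most two nodes per row remain, and $\chi=1$ at these nodes. They can therefore occur only in the $O(\ell/h)$ rows with $0<\zeta<1$. Hence there are admissible pairs $(y^\pm,q^\pm)$ with

$$q^\pm=q+\varphi\,d^\pm q+s^\pm,\qquad \|s^\pm\|_{L^1}+\|s^\pm\|^2\le C\ell h=Ch^{5/4}.$$

The corresponding controls satisfy

$$u^\pm-u=\varphi\,d^\pm u+Z\,d^\pm y+s^\pm,\qquad Zv:=A_h(\varphi v)-\varphi A_hv .$$

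The operator $Z$ is skew-symmetric. Summing over the four neighbors $k$ of $i$, we have

$$(Zv)_i=(A_h\varphi)_iv_i-h^{-2}\sum_{k\sim i}(\varphi_k-\varphi_i)(v_k-v_i).$$

Moreover, $\|A_h\varphi\|\le C\ell^{-3/2}$, $|D_1\varphi|\le C$ and $|D_2\varphi|\le C/\ell$. Lemmas 2.2 and 2.4 and (5.1) thus give

$$\|Zd^\pm y\|\le Ch\ell^{-3/2},\qquad\|Zp\|\le C\ell^{-3/2},\qquad \|d^2y\|_{L^2(K)}\le Ch^2 .$$

Since $u=R_hu_d-p/\alpha$ and $u_d$ is Lipschitz, we also have $\|d^\pm u\|_{L^2(K)}\le Ch$. Therefore

$$\|u^\pm-u\|^2+\|y^\pm-y\|^2\le Ch^{5/4}.$$

In particular, $u^\pm\in B$ for small $h$.

*Step 2: the shift costs little.* Expanding the objective gives

$$F_h^\lambda(u^+)+F_h^\lambda(u^-)-2F_h^\lambda(u)=(\varphi e+Zp,d^2y)-(\varphi p,d^2u)+(\varphi\lambda_h,d^2q)+O(h^{5/4}).$$

The first term on the right is $O(h^2\ell^{-3/2})=O(h^{13/8})$. By summation by parts, the other two equal

$$\big(d^+(\varphi p),d^+u\big)-\big(d^+(\varphi\lambda_h),d^+q\big).$$

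Here $\|d^+(\varphi p)\|+\|d^+(\varphi\lambda_h)\|_\infty\le Ch$. Since $q$ is nondecreasing along the rows of $K$, we have $\|d^+q\|_{L^1(K)}\le Ch$. So both terms are $O(h^2)$. As $F_h^\lambda(u^-)\ge F_h^\lambda(u)$, we conclude that

$$F_h^\lambda(u^+)-F_h^\lambda(u)\le Ch^{5/4}. \tag{5.2}$$

*Step 3: the other tilt rewards the shift.* There are at least $r/h$ rows with $\zeta=1$. In each of them, $q$ increases from $-1$ to $1$ at nodes where $\varphi=1$ and $\lambda-\lambda'=\tau_1\theta_j\ge\tau_1r$. The remaining rows contribute nonnegative amounts to $(\lambda_h-\lambda_h',\varphi d^+q)$. Hence

$$(\lambda_h-\lambda_h',q^+-q)\ge2\tau_1r^2h-Ch^{5/4}.$$

Together with (5.2), this yields

$$0\le F_h^{\lambda'}(u^+)-F_h^{\lambda'}(u)\le(C-2\tau_1M^2)\,h^{5/4},$$

which is false for large $M$. ∎

**Theorem 5.4.** *Let Assumption 5.1 hold. For every $\varepsilon>0$ there are $c,\delta_0,h_0>0$ such that, for all $h\le h_0$, the function $f_h$ has at least $2^{ch^{-1/8}}$ strict local minimizers in $B_\varepsilon(\bar u)$ whose $L^2$-distance from every C-stationary point of (P) is at least $\delta_0$.*

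*Proof.* We may assume that $\varepsilon\le\varrho$. For each $\sigma$, choose a minimizer $u_h^\sigma$ of $F_h^{\lambda^\sigma}$ on $X_h\cap B$. By Lemmas 5.2 and 5.3, these are $2^N$ distinct strict local minimizers of $f_h$ in $B_\varepsilon(\bar u)$, and $N\ge ch^{-1/8}$.

Suppose that no $\delta_0$ exists. Then the distance of some sequence $u_{h_k}^{\sigma_k}$, with $h_k\to0$, from the closed set of C-stationary points tends to zero. The tilts converge uniformly to $\lambda^*=\tau_1\chi$. By Proposition 3.2, a subsequence of the controls converges to a minimizer $u^*\in\operatorname{int}B$ of $F^{\lambda^*}$.

Thus $u^*$ is C-stationary for both $F^{\lambda^*}$ and $f$. Subtracting the two identities (2.2) gives

$$\int q^*\operatorname{div}(\chi V)=0\qquad\forall\,V\in C_c^\infty(\Omega;\mathbb R^2).$$

So $q^*$ is constant in $D$. But $\|y^*-\bar y\|_\infty\le c_0$, so that $q^*=-1$ near the left side of $D$ and $q^*=1$ near the right side. This is a contradiction. ∎

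### 5.1. An Example with Vanishing Desired Control

We show that Assumption 5.1 can hold at a global minimizer for any $\alpha>0$ and $u_d=0$, which is the form of the objective in [4, Experiment 2]. Let

$$y_0=(\sin\pi x_1+\sin2\pi x_1)\sin\pi x_2,\qquad u_0=-\Delta y_0,\qquad z=y_0+2\alpha\Delta^2y_0 .$$

Then $u_0$ minimizes the strongly convex functional $\frac12\|(-\Delta)^{-1}u-z\|^2+\alpha\|u\|^2$.

For $t>0$, let $u_t$ be a global minimizer of (P) with weight $2\alpha$ and desired state $tz$. Since $\|S(u)-(-\Delta)^{-1}u\|\le C$, strong convexity gives $u_t/t\to u_0$ in $L^2$ as $t\to\infty$.

Now take the weight $\alpha$ and $y_d=\frac12(tz+y_t)$. Up to an additive constant, twice the new objective is the old one plus $\frac12\|S(u)-y_t\|^2$. So $u_t$ is still a global minimizer, and all global minimizers have the state $y_t$. The controls with this state form a convex set, on which the objective is strictly convex. Hence $u_t$ is the only global minimizer.

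Proposition 3.2 and Lemma 2.4 bound $u_t/t$ in $H^1\cap L^\infty$. In particular, $y_t/t\to y_0$ in $C^1(\bar\Omega)$. On the segment $\Sigma=\{2/3\}\times[1/4,3/4]$ we have $y_0=0$, $\partial_1y_0\ne0$ and $u_0\ne0$.

Let $\Sigma_s=\Sigma+[-s,s]\times\{0\}$. For small $s$ and large $t$, we have $\partial_1y_t\ne0$ on $\Sigma_s$, and each horizontal section of $\Sigma_s$ contains a zero of $y_t$. If $p_t=-\alpha u_t$ vanished at all these zeros, Poincaré's inequality on the sections would give

$$\int_{\Sigma_s}|u_t/t|^2\le Cs^2 .$$

However, $\int_{\Sigma_s}u_0^2\ge s/C$. Fixing $s$ small and then taking $t$ large gives a contradiction. So Assumption 5.1 holds for all large $t$.

### 5.2. Consequences for the Trust-Region Method

Algorithm 4.12 of [4] tries classical steps while the radius exceeds $\Delta_{\min}$. One might expect these steps, whose radius does not shrink with $h$, to leave a spurious minimizer.

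We run the algorithm in the $L^2$ scalar product, with the subgradient belonging to $\mathcal B_k=\emptyset$. Its parameters and the bound $C_H$ on the Hessian approximations are arbitrary, but independent of $h$.

**Corollary 5.5.** *Let Assumption 5.1 hold, and let $\bar u$ be a global minimizer. If $\varepsilon$ and then $h$ are small enough, the algorithm started at any of the controls $u_h^\sigma$ makes only null steps, whatever the initial radius.*

*Proof.* For $\Delta_k\le\Delta_{\min}$, the model uses all Bouligand derivatives of the solution map at the iterate. It therefore dominates the directional derivative of $f_h$ [4, Theorem 4.4 and Lemma 4.7], which is nonnegative. So the stationarity measure vanishes and the step is null.

Let $\Delta_k>\Delta_{\min}$. By (5.1) and (2.4), $K$ contains no node with $|q_i|<1$. The subgradient $g_k$ is the solution of the adjoint equation minus $p$. For fixed $\phi\in C_c^\infty(\operatorname{int}K)$ and small $h$, it therefore satisfies $(g_k,A_h\phi)=(\mu,\phi)$.

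We have $\bar\mu\ne0$ in $\operatorname{int}K$. Otherwise (2.2) and the local form of (4.1) would give $\bar p(x_0)=0$. Fix $\phi$ with $\langle\bar\mu,\phi\rangle=2$. For small $\varepsilon$ and $h$,

$$(\mu,\phi)=(e,\phi)-(p,A_h\phi)\ge1 .$$

Thus $\|g_k\|\ge c_2>0$, independently of $\varepsilon$ and $h$. By the Cauchy-decrease condition, the predicted reduction is at least a fixed multiple of $c_2\min\{\Delta_{\min},c_2/C_H\}$.

The actual reduction is at most $f_h(u_h^\sigma)-\inf f_h$. By Lemma 2.2 and the global optimality of $\bar u$, this tends to zero as $\varepsilon,h\to0$. So the step is rejected. ∎

## 6. Conclusions

The C-stationarity obtained in [4] on a fixed grid does not pass to the limit $h\to0$, even when it is strengthened to strict local optimality. For regular zero curves in the sense of Assumption 4.2, the identity $m=2p/|\nabla y|$ is replaced by a sign condition, and every strict solution of that condition is attained as a limit. Under Assumption 5.1, at least $2^{ch^{-1/8}}$ spurious minimizers lie near the true solution.

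We have not decided the borderline case in which $m\bar p\ge0$ has zeros, and we do not claim that the exponent $1/8$ is sharp. The Hölder estimate is specific to two dimensions. Finally, Corollary 5.5 shows that the algorithm accepts the spurious minimizers, but it does not say how often they are reached from other starting points.

## Appendix A. Proof of Lemma 2.2

The eigenvectors of $A_h$ are $\sin(\pi k_1x_1)\sin(\pi k_2x_2)$ for $1\le k_1,k_2<1/h$, and their eigenvalues are at least $4|k|^2$. Expansion in this basis gives the bound on second differences. Since $\sum|k|^{-3}<\infty$, the Cauchy–Schwarz inequality also gives $\|\hat v\|_{C^{1/2}}\le C\|A_hv\|$.

Now $\|A_{h_k}y_k\|\le\|u_k\|+1$. Along a subsequence, $\hat y_k$ therefore converges uniformly and weakly in $H_0^1$, and $q_k$ converges weakly. The relations $A_{h_k}y_k+q_k=u_k$, $|q_k|\le1$ and $q_ky_k=|y_k|$ pass to the limit. Uniqueness gives convergence of the whole sequence.

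For the gradients we use the classical interior estimate, cf. Brandt [2]. Let $x$ be a node, $r\ge4h$ and $K_r(x)\subset\Omega$. If $|v|\le a$ and $|A_hv|\le b$ on $K_r(x)$, then

$$|D_jv(x)|\le32a/r+2br .$$

To verify this for $j=1$, center coordinates $(s,t)$ at $x+(h/2,0)$. By the discrete maximum principle on $\{0<s\le r/2,\ |t|\le r/2\}$, the part of $v$ that is odd in $s$ is bounded in modulus by

$$16ar^{-2}t^2+(16ar^{-2}+b)(2rs-s^2+h^2/4).$$

Evaluating at $(h/2,0)$ gives the estimate.

Apply it to $y_k$ minus the first-order Taylor polynomial of $y$ at $x$. With the modulus of continuity $\omega$ of $\nabla y$, we obtain

$$|D_jy_k(x)-\partial_jy(x)|\le C\big(\|y_k-y\|_\infty/r+\omega(r)+r\big).$$

Letting $k\to\infty$ and then $r\to0$ completes the proof. ∎
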